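# Robustness Certificates Reveal the Network: Polynomial-Time Extraction at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-preserving verification gives a data owner certified robustness bounds for a private neural network and hides everything else. We prove that *the bounds themselves disclose the model on the entire region being certified*. Our attack requests polynomially many certificates of polynomial precision, all inside one given $\ell_\infty$ ball. In polynomial time it outputs a ReLU network that equals the private margin function exactly on that ball. The attack works at any depth, for arbitrary weights subject to an exponentially small random perturbation. For layers of width $d$, it needs input dimension about $\sqrt{2d}$, together with either a residual stream of that width or that many neurons per layer that the verifier finds active. For residual networks the ball may be the whole input domain. In the fully connected case, the same task requires exponentially many inference queries, even with exact logits and gradients.

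## 1 Introduction

Robustness verification proves that a classifier keeps its prediction throughout a ball of inputs. It normally requires the weights, which their owner may be unwilling to share. Song et al. [2026] address this with SecureCROWN, a two-party protocol in which a data owner chooses an input, a radius and two labels, and learns only the resulting certified bound.

Their security theorem reduces model privacy to a question about the output: how much does the bound reveal? One might expect it to reveal about as much as a prediction, since each is a single number. However, a prediction depends on one linear piece of the network. A certificate also depends on every neuron whose sign the verifier cannot decide on the ball.

We show that this dependence can be inverted efficiently. There are two obstacles. *(i) Many pieces:* as a function of the query, the certificate is piecewise rational, and the evident bounds on the number of pieces and on their degrees are exponential in the depth. We can afford neither to enumerate the pieces nor to interpolate one. *(ii) Coupled unknowns:* the effect of a single neuron is a nonlinear function of its incoming weights, its outgoing weights and an unknown vector of signs.

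Our attack grows the radius from zero and learns one neuron at a time. It rests on *(i)* a search procedure that examines only polynomially many breakpoints, however many exist; *(ii)* linear systems that determine the weights of a new neuron through the complex poles of the certificate; and *(iii)* a change of variables that bounds the required precision by a polynomial, despite the exponential degrees. Theorem 6.1 gives exact extraction in polynomial time at any depth. Theorem 6.2 shows that inference queries cannot achieve this.

These results concern the ideal functionality, so they apply to any protocol that computes it with enough precision. They do not contradict the security proof of Song et al. Our polynomials are large, and we do not claim a practical attack on their implementation, which uses 26 fractional bits and a stabilized slope.

## 2 Related Work

The verifier in SecureCROWN is the equal-slope form of CROWN [Zhang et al., 2018], introduced as Fast-Lin [Weng et al., 2018]. We use its zonotope description [Singh et al., 2018]. Zhong et al. [2026] prove CROWN-based robustness claims in zero knowledge. Cullen et al. [2024] show that certificates help in finding adversarial examples. We know of no earlier extraction theorem for certificates.

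Model extraction [Tramèr et al., 2016] usually relies on inference queries. Attacks on deep ReLU networks locate inputs at which neurons switch [Carlini et al., 2020; Rolnick and Kording, 2020; Canales-Martínez et al., 2024]. They assume that enough such inputs can be found, and Ito et al. [2025] give evidence that this becomes exponentially harder with depth. Daniely and Granot [2023] prove polynomial-time extraction for depth two and for a class of depth-three networks, under exponentially small perturbations like ours. Closest in spirit is the work of Milli et al. [2019], who extract depth-two networks from gradient explanations.

Several ingredients have precedents. Fefferman [1994] identified networks with analytic activations from their complex singularities. Our normal form is a version of the abs-normal form of Griewank [2013]. The search uses a mistake bound in the sense of Littlestone [1988], and the perturbation model follows Spielman and Teng [2004]. Ayma et al. [2026] also round recovered weights to exact values so that errors do not accumulate.

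## 3 Preliminaries

### 3.1 Linear Bound Propagation

We consider ReLU classifiers $f$ on $\mathbb R^n$ with $L$ hidden layers of at most $d$ neurons each. A network is either fully connected or *residual*. A residual network computes
$$\xi_0=W_0x,\qquad \xi_l=\xi_{l-1}+V_l\,\mathrm{ReLU}(U_l\xi_{l-1}+\beta_l),$$
and its logits are affine in $\xi_L$. The vectors $\xi_l$ form its *stream*.

Fix labels $y\ne y'$. We regard the margin $F=f_y-f_{y'}$ as an output node $o$. Write $u\prec p$ if $u$ lies in an earlier layer than $p$, and call $u$ a *predecessor* of $p$.

On a query $q=(x,\epsilon)$, the verifier assigns each node a center $c_p$ and a generator vector $g_p$, whose coordinates are indexed by inputs and neurons. Input $i$ receives $(x_i,\epsilon e_i)$. Linear maps act on both components, and biases are added to centers. With $r_p=\|g_p\|_1$, the pre-activation of $p$ lies in $[c_p-r_p,c_p+r_p]$ throughout the $\ell_\infty$ ball of radius $\epsilon$ about $x$.

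Put $\tau_p=c_p+r_p$. A neuron outputs $(0,0)$ if $\tau_p\le0$, and $(c_p,g_p)$ if $c_p-r_p\ge0$. Otherwise it is *unstable* and outputs $(h_p,\hat g_p)$, where
$$\alpha_p=\frac{\tau_p}{2r_p},\qquad h_p=\alpha_p^2r_p,\qquad \mu_p=\alpha_p(1-\alpha_p)r_p,\qquad \hat g_p=\alpha_pg_p+\mu_pe_p. \tag{1}$$
Note that $h_p=\tau_p^2/(4r_p)$ and $\mu_p=\tau_p/2-h_p$.

Equation (1) encodes the relaxation $\alpha_pz\le\mathrm{ReLU}(z)\le\alpha_pz+2\mu_p$ used by Song et al. Their backward recursion minimizes the same affine expression, so their certificate is $\underline f_{y,y'}=c_o-r_o$. Two certificates therefore give the output center:
$$\mathcal C(q):=c_o=\tfrac12\big(\underline f_{y,y'}(q)-\underline f_{y',y}(q)\big).$$

### 3.2 Normal Form

Translate the input so that the base point $x_0$ is $0$, and assume that no pre-activation vanishes there. Let $A$ be the set of neurons active at $0$. For each $p\in A$, substitute $\mathrm{ReLU}(z)=z+\mathrm{ReLU}(-z)$ and negate its pre-activation. The network becomes
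$$z_p=b_p+a_p\cdot x+\sum_{u\prec p}w_{pu}\,\mathrm{ReLU}(z_u),\qquad F=z_o, \tag{2}$$
with $b_p<0$ for every neuron.

Let $W$ denote all the original weights other than biases. For fixed $A$, the coefficients $a_p$ and $w_{pu}$ are integer polynomials in $W$ of degree $O(L)$. Up to sign, $b_p$ is the original bias of $p$ plus a function of $W$ and the biases of earlier layers.

The substitution does not change the certificate. It replaces $\alpha_p$ by $1-\alpha_p$, preserves $\mu_p$, and $\alpha_p^2r_p=c_p+(1-\alpha_p)^2r_p$. Rescaling a neuron by a positive factor does not change the certificate either.

From now on we use (2). If the queried ball contains $0$, soundness gives $c_p-r_p\le b_p<0$. Thus $p$ is unstable when $\tau_p>0$, and contributes nothing otherwise. Let $S(\epsilon)$ be the unstable set at $(0,\epsilon)$. For a set $T$ of neurons, let $\mathcal N[T]$ be (2) with all other neurons deleted, rescaled so that $b_p=-1$ for $p\in T$. By soundness,
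$$\mathcal N[S(\epsilon)](x)=F(x)\quad\text{whenever }\|x\|_\infty\le\epsilon. \tag{3}$$

## 4 Problem Formulation

**System Setup.** The model owner holds a fixed-point network whose low-order bits are random.

**Definition 1 (Smoothed network).** A network with at most $N$ parameters is *$(N,B)$-smoothed* if each parameter is drawn independently and uniformly from the multiples of $2^{-B}$ in its own interval. The intervals are arbitrary subintervals of $[-2^N,2^N]$ of length at least $2^{-N}$.

**Threat Model.** The data owner knows $N$ and $B$, and is not told the intervals. It follows the protocol but chooses its inputs adaptively, including the order of the labels. For a rational query and an accuracy parameter $t$, it receives the certificate to within $2^{-t}$ at cost $t$.

**Problem Statement.** A point $x_0$ and a radius $\bar\epsilon$, with rational entries of at most $N$ bits, are fixed before the network is drawn. The goal is to compute $\mathcal N[S(\bar\epsilon)]$ exactly, using only balls contained in $\mathbb B=\{x:\|x-x_0\|_\infty\le\bar\epsilon\}$.

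**Definition 2 (Admissible instance).** Let $k=\lceil\sqrt{2d}\rceil+6$. An instance is *admissible* if $n\ge k$ and one of the following holds.

- The network is residual and its stream has dimension at least $k$.
- The network is fully connected and, at every query $(x_0,\epsilon)$ with $\epsilon\le\bar\epsilon$, each hidden layer of the original network has at least $k$ neurons with a positive certified lower bound.

For $d=256$ we have $k=29$. There is no restriction on the depth, the number of linear regions or the size of those regions.

## 5 Methodology

### 5.1 Overview

**Challenges.** At a tiny radius no neuron is unstable, and $\mathcal C(q)=b_o+a_o\cdot x$. As the radius grows, generator coordinates change sign and neurons enter or leave $S(\epsilon)$. Most of these changes carry no new information, so we must find the few that do and recover weights from them.

**Our Approach.** We compare certificates with the predictions of the part of the network already recovered, and bisect to a radius where the prediction starts to fail. If a neuron $v$ enters there, we expand the certificate to second order in $\tau_v$. After multiplication by a suitable denominator, this expansion lies in an explicit space of polynomial dimension. Finding that denominator is a linear problem, and its coefficients give the unknown weights.

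### 5.2 Branches and Congruences

Fix $A$, a set $S$ of neurons, and a neuron $v\notin S$. Fix sign vectors $s_p\in\{\pm1\}^{[n]\cup S}$ for $p\in S\cup\{v\}$. The *old branch* consists of the rational functions defined by (1) and
$$c_p=b_p+a_p\cdot x+\sum_{u\in S}w_{pu}h_u,\qquad g_p=\epsilon a_p+\sum_{u\in S}w_{pu}\hat g_u,\qquad r_p=\langle s_p,g_p\rangle. \tag{4}$$
Here $w_{pu}=0$ unless $u\prec p$. Its output center is $C$. A complex query is *regular* if $\epsilon\ne0$ and $r_p\ne0$ for all $p\in S$. Put
$$\tau=\tau_v,\qquad \Sigma=\{\tau=0\},\qquad \rho_p=\langle s_p,a_p\rangle.$$

The *new branch* also includes $v$. It adds the *injection* $w_{pv}(h_v,\hat g_v)$ to $(c_p,g_p)$, and uses a sign $\sigma_p$ for coordinate $v$ of $g_p$. We mark its quantities with $+$ and put $\Delta=C^+-C$. The injection vanishes on $\Sigma$.

We call $(A,S,v,s,\sigma)$ a *pattern*. For fully connected networks we require that every layer have at least $k$ neurons in $A\setminus(S\cup\{v\})$. The signs are arbitrary.

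For a space $\mathcal V$ of functions of $q$, write $G\in\mathcal V\pmod{\tau^m}$ if $G$ differs from a member of $\mathcal V$ by a function that vanishes to order $m$ along $\Sigma$, near the point considered. The next three lemmas hold for every pattern, at generic parameters and generic points of $\Sigma$. They are proved in Appendix A. Appendix B shows how to solve their congruences from certificates.

### 5.3 Incoming Weights

Perturb the old branch by adding indeterminates $\zeta_p$ to $(c_p,g_p)$ for $p\in S\cup\{o\}$. Include coordinate $v$, and treat the $\sigma_p$ as indeterminates. The terms of degree one and two in $\zeta$ of the output center have degree at most two in $\sigma$, since each $\sigma_p$ multiplies a coordinate that vanishes at $\zeta=0$.

List the coefficients of these terms in $(\zeta,\sigma)$, together with $1,x_i,\epsilon,1/\epsilon$, the $h_u$ and the coordinates of the $\hat g_u$ for $u\in S$. Let $\mathcal V$ be spanned by products of four listed functions. This spanning set has polynomial size, depends only on the old branch, and is holomorphic at regular points.

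**Lemma 5.1.** *If $v$ has no predecessor in $S$, then $\Delta\in\mathcal V\pmod{\tau^3}$, and $\Sigma$ is the hyperplane $b_v+a_v\cdot x+\rho_v\epsilon=0$.*

*Otherwise there is a least $m\in\{2,3\}$ with $\Delta\notin\mathcal V\pmod{\tau^m}$. The solutions $(b',a',w')$ of*
$$\Big(b'+a'\cdot x+\sum_{u\in S}w'_uh_u\Big)\Delta\in\mathcal V\pmod{\tau^m} \tag{5}$$
*are exactly the multiples of $(b_v,a_v,(w_{vu})_{u\in S})$.*

In the first case we solve for the linear relation among $1,x_i,\epsilon$ modulo $\tau$. In both cases the normalization $b_v=-1$ fixes the scale. The nonzero $w_{vu}$ identify the predecessors of $v$ in $S$.

### 5.4 Outgoing Weights

We now know $\tau,h_v,\hat g_v$. We process the remaining neurons of $S$ in layer order. The first group may lie in the same layer as $v$, in which case the recovered weights are zero. Once $w_{pv}$ and the weights into earlier layers are known, so is $\sigma_p$.

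A *trial branch* lets $v$ feed all these neurons and the output. Its unknown weights $w_{pv}$ and signs $\sigma_p$ are indeterminates, collectively denoted $\omega$. Every injection is multiplied by a further variable $t$. The Taylor coefficients of order at most two in $t$ are polynomials of degree at most four in $\omega$.

**Neurons without predecessors.** Suppose $v$ has no predecessor in $S\neq\emptyset$, and let $S_1$ be the earliest layer of $S$. For $p\in S_1$,
$$r_p^+=\epsilon\rho_p+\eta_p\tau+\eta_p'h_v,\qquad \eta'_p=-\sigma_pw_{pv},\qquad 2\eta_p+\eta'_p=w_{pv}\frac{\langle s_p,a_v\rangle}{\rho_v}. \tag{6}$$
In the trial branch, overwrite these radii by $\epsilon\rho_p+t\eta_p\tau+t^2\eta_p'h_v$, with $\eta,\eta'$ independent of $\omega$. Let $\lambda_p$ be the derivative of $C$ with respect to a constant added to $r_p$. At $\omega=0$ the trial center is
$$C+t\sum_p\eta_p\tau\lambda_p+t^2\Big(Q_\eta+\sum_p\eta'_ph_v\lambda_p\Big)+O(t^3),$$
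where $Q_\eta$ does not involve $\eta'$.

Let $\mathcal V'$ be spanned by the coefficients of nonconstant monomials in $\omega$ at order $t$. Define $\mathcal V''_\eta$ in the same way using orders $t$ and $t^2$. Neither space involves $\eta'$, and $\mathcal V'$ does not involve $\eta$.

**Lemma 5.2.** *The true $\eta$, and then the true $\eta'$, are the unique solutions of*
$$\Delta-\sum_p\eta_p\tau\lambda_p\in\mathcal V'\pmod{\tau^2},$$
$$\Delta-\sum_p\eta_p\tau\lambda_p-Q_\eta-\sum_p\eta'_ph_v\lambda_p\in\mathcal V''_\eta\pmod{\tau^3}.$$

Equation (6) then gives $w_{pv}$ for $p\in S_1$.

**Neurons with predecessors.** Suppose $p$ has a predecessor in $S$ and all earlier layers have been processed. Let $g_p^0$ be the known value of $g_p^+$ when $w_{pv}=0$. Define
$$R_\kappa=\sum_{i\ne v}s_p(i)g_p^0(i)+\kappa_1\alpha_v\langle s_p,g_v\rangle+\kappa_2\mu_v+\kappa_3g_p^0(v).$$
Then $R_\kappa=r_p^+$ for $\kappa=(w_{pv},\sigma_pw_{pv},\sigma_p)$. In the trial branch, multiply the output center by the radius of $p$. Let $\mathcal V_p$ be spanned by the coefficients of this product in $(t,\omega)$, up to order two in $t$.

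**Lemma 5.3.** *The congruence $R_\kappa C^+\in\mathcal V_p\pmod{\tau^3}$ is solvable, and every solution has $\kappa_1=w_{pv}$.*

**The output.** The only remaining unknown term of $C^+$ is $w_{ov}h_v$. Since $h_v\not\equiv0\pmod{\tau^3}$, one more congruence determines $w_{ov}$.

### 5.5 Extraction Algorithm

Throughout, $\mathrm{poly}$ denotes a polynomial in $N$ that does not depend on $B$. The following is proved in Appendix B.

**Proposition 5.4.** *Let $B\ge N^c$ for a sufficiently large constant $c$. There is a grid $\Gamma=\{\ell,2\ell,\dots,\bar\epsilon\}$ of $2^{\mathrm{poly}}$ radii such that, outside an event of probability $2^{-N}$, every admissible instance has the following properties.*

1. *$S(\ell)=\emptyset$, and $|\tau_p(0,\epsilon)|\ge2^{-\mathrm{poly}}$ for all neurons $p$ and $\epsilon\in\Gamma$. The vectors $a_p/|b_p|$ are distinct, and $\mathcal N[\emptyset]$ can be computed.*
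2. *Given $\mathcal N[T]$ and $\epsilon\in\Gamma$, a procedure $\mathsf{Check}(T,\epsilon)$ decides whether $S(\epsilon)\subseteq T$.*
3. *If $\epsilon_1<\epsilon_2$ are adjacent in $\Gamma$ and $S(\epsilon_2)\not\subseteq S(\epsilon_1)$, a procedure $\mathsf{Learn}$ computes $\mathcal N[S(\epsilon_2)]$ exactly from $\mathcal N[S(\epsilon_1)]$.*

*Each computation takes time polynomial in $B$ and queries only balls inside $\mathbb B$.*

The algorithm stores neurons, identified by $a_p/|b_p|$, with their output weights. It also stores each pair of neurons seen unstable together, with the weight between them, possibly zero. Two stored neurons may never have been unstable together, so their relative depth may be unknown. Each neuron therefore carries a guessed layer $\pi(p)$, initially $1$.

$\mathsf{Predict}(\epsilon)$ starts with $T=\emptyset$ and scans the stored neurons in nondecreasing order of $\pi$, with ties broken in a fixed way. It adds $p$ to $T$ if all pairs in $T\cup\{p\}$ are stored and the verifier, run on $\mathcal N[T\cup\{p\}]$ at $(0,\epsilon)$, finds $p$ unstable. This run uses enough precision to resolve the gap in item 1. A radius *passes* if $\mathsf{Check}(\mathsf{Predict}(\epsilon),\epsilon)$ accepts.

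**Algorithm 1: Extraction from certificates.** Compute $\mathcal N[\emptyset]$ and repeat the following steps.

1. If $\bar\epsilon$ passes, return $\mathcal N[S(\bar\epsilon)]$.
2. Bisect $\Gamma$ to find adjacent $\epsilon_1<\epsilon_2$ such that $\epsilon_1$ passes and $\epsilon_2$ fails.
3. Compute $\mathcal N[S(\epsilon_2)]$, calling $\mathsf{Learn}$ if $\mathsf{Check}(S(\epsilon_1),\epsilon_2)$ rejects.
4. If $S(\epsilon_2)$ contains new neurons or pairs, store them. Otherwise, increment $\pi(p)$ for the first neuron $p$ that $\mathsf{Predict}(\epsilon_2)$ classified incorrectly.

## 6 Theoretical Analysis

**Extraction.** Our main result holds with one polynomial for all depths.

**Theorem 6.1.** *There are a constant $c$ and a randomized algorithm with the following property. Let the network be $(N,B)$-smoothed, with $B\ge N^c$. The algorithm uses time, queries and precision polynomial in $B$. Outside an event of probability $2^{-N}$, if the instance is admissible, it queries only balls inside $\mathbb B$ and returns $\mathcal N[S(\bar\epsilon)]$ exactly. In particular, its output equals the private margin at every point of $\mathbb B$.*

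*Proof.* Assume the conclusions of Proposition 5.4. If $S(\epsilon)\subseteq T$, running the verifier on $\mathcal N[T]$ gives $S(\epsilon)$, because the deleted neurons contribute nothing. Thus Steps 1 and 3 can be carried out, and any returned network is correct. The radius $\ell$ always passes, so Step 2 succeeds after polynomially many bisections.

We claim that $\pi(p)$ never exceeds the true layer of $p$. Suppose all neurons and pairs of $S(\epsilon_2)$ are stored. Since $\epsilon_2$ fails, the scan makes a mistake. Let $p$ be its first mistake. At that moment, $T$ is the part of $S(\epsilon_2)$ scanned so far.

If $T$ contained every predecessor of $p$ in $S(\epsilon_2)$, any value of $\tau_p$ computed by the scan would be the true one. Also, a missing pair would imply $p\notin S(\epsilon_2)$. In either case the decision would be correct. Hence some $u\prec p$ has not been scanned, and
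$$\pi(p)\le\pi(u)\le\mathrm{layer}(u)<\mathrm{layer}(p).$$
The increment therefore preserves the claim.

Each round stores a neuron, stores a pair or increments a guess. There are thus $O(N^2)$ rounds. We stop the algorithm if it exceeds the resulting time bound. The last assertion is (3). ∎

For unstable neurons in adjacent layers of a fully connected network, the recovered coefficient is the private weight itself, up to sign and neuron rescaling. This includes unstable neurons that never actually switch on $\mathbb B$.

**Separation from inference.** A standard hidden-point argument shows that the certificate is essential.

**Theorem 6.2.** *For each $n\ge25$ there are $2^n$ distributions of $(N,B)$-smoothed fully connected networks with two hidden layers, where $N=O(n^2)$ and $B\ge N^c$ is arbitrary, that are always admissible on $\mathbb B=[-1,1]^n$ and have the following property. If the distribution is chosen uniformly, any algorithm making $Q$ exact logit and gradient queries in $\mathbb R^n$ approximates $F$ uniformly on $\mathbb B$ to within $1/2$ with probability at most $(Q+1)2^{-n}$.*

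*Proof.* Index the distributions by $\xi\in\{\pm1\}^n$. The first layer contains the $4n$ neurons $\mathrm{ReLU}(\pm(x_i\pm1))$. One second-layer neuron has pre-activation $z=\frac12-\|x-\xi\|_1$. The logits are $1-4\,\mathrm{ReLU}(z)$ and $0$. Add to each layer $n$ neurons with bias $1$ and zero weights. Let $N$ be the number of parameters, and perturb each by at most $2^{-N}$.

The added neurons have positive lower bounds at all radii up to $1$. Since $d=5n$, we have $n\ge k$, so the instance is admissible. The perturbation changes $z$ by at most $(1+\|x\|_1)/(100n)$. Hence $z<0$ whenever $\|x-\xi\|_1\ge1$, and the answers there do not depend on $\xi$. The margin is close to $-1$ at $\xi$ and close to $1$ at the other corners, so a successful output identifies $\xi$.

Fix the perturbations and the algorithm's coins, and run it with the neuron $z$ deleted. Its queries meet at most $Q$ of the disjoint sets $\{\|x-\xi\|_1<1\}$, and its answer identifies at most one further $\xi$. For every other $\xi$, it receives the same answers and fails. ∎

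## 7 Conclusion

At polynomial precision, adaptive access to linear-bound certificates amounts to an explicit copy of the margin function on the certified region, for the networks covered by Theorem 6.1. Capping the radius shrinks the disclosed region, but extraction inside it remains possible. Protecting such a model requires limiting the queries or changing what is released.

Three questions remain open: whether the activity condition can be removed for fully connected networks, how much can be recovered at fixed precision, and what is disclosed when only the verdict is released.

## Appendix A: Correctness of the Congruences

Fix a pattern, and put $T=S\cup\{v\}$ and $k_0=k-4$. Parameters and queries in this appendix are complex. The fixed signs need not describe the verifier at these parameters.

### A.1 Sparse Networks

Call an assignment to the coefficients of (2) on $T\cup\{o\}$ *sparse* if:

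- $a_o=0$, and the $a_p$ span a space of dimension at most $k_0$;
- at most three neurons, called *sources*, have nonzero weights into other neurons.

Biases and output weights are unrestricted.

**Lemma A.1.** *Every sparse assignment arises from some choice of the original parameters.*

*Proof.* Residual networks are treated in Appendix C. In a fully connected network, a neuron of $A\setminus T$ affects the coefficients on $T\cup\{o\}$ only through its linear part. Choose $k$ such neurons in each layer and call them wires.

Up to constants, let $k_0$ wires of layer $l$ carry the required linear forms of $x$. Let three more carry $\mathrm{ReLU}(z_u)$ for the sources in earlier layers. Let the last carry the sum of $w_{ou}\mathrm{ReLU}(z_u)$ over earlier layers.

The required pre-activation of a neuron $p\in T$ in layer $l$ is a combination of the values on these wires. Its original output is $\mathrm{ReLU}(z_p)$ or $\mathrm{ReLU}(z_p)-z_p$. So everything required in layer $l+1$ is a linear combination of the outputs of layer $l$. Set the unused weights to zero, and choose the biases layer by layer. ∎

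We use a generic basis $X_1,\dots,X_n$ of linear forms. Unless stated otherwise, weights $w_{pu}$ are zero, biases are generic, and $a_p\cdot x$ is a generic combination of $X_3,\dots,X_{k_0}$. Then every pairing of an $a_p$, $p\in T$, with a sign vector is nonzero. We need two facts.

**(F1)** The squares of up to $d$ generic combinations of $X_3,\dots,X_{k_0}$ are linearly independent. Indeed, squares span the quadratic forms in these variables, a space of dimension $\binom{k_0-1}{2}\ge d$.

**(F2)** Suppose $u$ reads only the input, and $p$ reads only the input and $u$, with $w_{pu}=w$. For any sign vector $s$,
$$\langle s,g_p\rangle=\epsilon\big(\langle s,a_p\rangle+w\psi_s(\alpha_u)\big),\qquad \psi_s(z)=z\langle s,a_u\rangle+s(u)\rho_uz(1-z).$$
The two roots of this quadratic in $\alpha_u$ have a sum independent of $w$. Their product is a nonzero multiple of $1/w$. For generic $w$ they are distinct and avoid any prescribed finite set.

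### A.2 From One Network to Generic Networks

Let $\mathcal E$ be the set of $(W,b,q)$ with $q$ regular and $\tau=0$. It is a graph over the coordinates other than $b_v$. Call a point *generic* if those coordinates are algebraically independent over $\mathbb Q$. Generic points are dense, and a matrix of rational functions over $\mathbb Q$ has the same rank at all of them.

The sparse network with all $w_{pu}=0$ shows that $r_v$ and $\partial_\epsilon\tau$ are nonzero at generic points. Near such a point, with input $x^*$, the surface $\Sigma$ is a graph $\epsilon=\phi(x)$.

Given rational functions $G_1,\dots,G_D$ and directions $\nu_1,\dots,\nu_D$, form a matrix $M$. Its $i$th column lists the Taylor coefficients of
$$(z,t)\longmapsto G_i\big(x^*+z\nu_j,\ \phi(x^*+z\nu_j)+t\big),\qquad 1\le j\le D, \tag{7}$$
of order at most $D$ in $z$ and less than $m$ in $t$.

**Lemma A.2.** *At a generic point and for generic directions, $M\kappa=0$ if and only if $\sum_i\kappa_iG_i\equiv0\pmod{\tau^m}$.*

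*Proof.* This is the classical Wronskian argument. Let $K_e(x)$ be the space of $\kappa$ for which the functions $\sum_i\kappa_i(\partial_\epsilon^jG_i)(\cdot,\phi(\cdot))$, $j<m$, have all derivatives of order at most $e$ equal to zero at $x$. These spaces decrease with $e$, and their dimensions are locally constant at a generic point. Hence $K_e=K_{e+1}$ near $x^*$ for some $e\le D$.

Differentiate the defining equations of a holomorphic section of $K_e$. Since the section also lies in $K_{e+1}$, its derivatives lie in $K_e$. Thus $K_e$ does not depend on $x$, so it is the space of relations modulo $\tau^m$. The same is then true of $K_D$.

A vector outside $K_D(x^*)$ is detected by a generic direction. So each added direction reduces the kernel until it equals $K_D(x^*)$, and $D$ directions suffice. ∎

Lemmas 5.1–5.3 consist of identities satisfied by the true weights and of statements of linear independence. By Lemma A.2, the latter are statements about ranks of sets of columns of $M$. *It therefore suffices to prove them at one generic point.*

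We will prove them along one irreducible component of $\Sigma$, for all parameters near a chosen sparse network. This covers an open subset of $\mathcal E$, and hence a generic point. A congruence between rational functions holds along the whole component once it holds locally.

Twice we will use a pair of points of $\Sigma$. For the sparse network they will be joined by a compact path in $\Sigma$ on which $\tau$ is holomorphic and $d\tau\ne0$. The implicit function theorem moves this path with the parameters, so the two points remain on one component.

Finally, translating $x$ changes only the biases and preserves the spans of our lists. All conclusions therefore hold also at generic points of the slice $x=0$.

### A.3 Proof of Lemma 5.1

**The true weights solve the congruence.** Let $I=[n]\cup\{u\in S:u\prec v\}$. The functions $c_v,r_v,\tau$ and the coordinates of $g_v$ are linear combinations of the functions listed in Section 5.3. There are three cases.

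*(a) The neuron $v$ has no predecessor in $S$.* Then $r_v=\epsilon\rho_v$, which gives the stated hyperplane, and $\alpha_vg_v=\tau a_v/(2\rho_v)$. The injection is a constant linear combination of $\tau$ and $h_v$. Hence
$$\Delta\equiv L_1\tau+L_2\tau^2+L_3\frac{\tau^2}{4r_v}\pmod{\tau^3}, \tag{8}$$
where each $L_i$ is a linear combination of listed functions. Since $1/\epsilon$ is listed, the right side lies in $\mathcal V$.

*(b) It has a predecessor, and $s_p=\pm s_v$ on $I$ for every $p\in S$ with $v\prec p$.* The later slopes and the output center depend on the injected vector $\alpha_vg_v$ only through its pairings with these $s_p$. The pairings are unchanged if we replace that vector by $s_v(1)e_1\tau/2$. So (8) holds again, and $\Delta\in\mathcal V\pmod{\tau^2}$. Since $c_v=\tau-r_v$, we also have $c_v\Delta\in\mathcal V\pmod{\tau^3}$. Put $m=3$ and $H=L_3/4$.

*(c) Neither case applies.* Expansion to first order gives
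$$\Delta\equiv\tau H/r_v\pmod{\tau^2},$$
where $H$ is a linear combination of products of two listed functions. Thus $c_v\Delta\equiv-\tau H\in\mathcal V\pmod{\tau^2}$. Put $m=2$.

**Every solution vanishes at the poles.** In cases (b) and (c), $\Delta$ is congruent modulo $\tau^m$ to $\tau^{m-1}H/r_v$ plus a function holomorphic at regular points. Consider a regular point of $Z=\{\tau=r_v=0\}$ where $H\ne0$ and $d\tau,dr_v$ are independent.

Let $\Phi$ be the first factor in (5). If (5) holds, then $\Phi H\tau^{m-1}$ lies in the local ideal $(r_v,\tau^m)$. As $\tau$ and $r_v$ are part of a coordinate system, $\Phi$ vanishes on $Z$ near the point. Taking $\Phi=1$ shows that $\Delta\notin\mathcal V\pmod{\tau^m}$.

It remains to find two such points for which $c_v=0$ is the only linear relation among $1,x_i,h_u$ that holds on $Z$ near both. These conditions persist under small changes of the parameters, because independence is witnessed by finitely many nearby points of $Z$. So one sparse example suffices.

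**The example.** Choose $u\in S$ with $u\prec v$. In case (c), choose it together with $p\succ v$ and an input $i$ so that
$$s_p(i)s_v(u)\ne s_v(i)s_p(u). \tag{9}$$
This is possible because, for some such $p$, the product $s_p(\cdot)s_v(\cdot)$ is not constant on $I$.

Set $a_v\cdot x=X_1$, $a_u\cdot x=X_2$ and $b_u=0$, and take $w_{vu}$ generic. If $S\ne\{u\}$, choose $u'$ in the earliest layer of $S\setminus\{u\}$. Give it generic weights into all later neurons of $S\setminus\{u\}$. In case (b) set $w_{ov}=1$. In case (c) set $w_{pv}=w_{op}=1$.

By (F2), $r_v/\epsilon$ has two simple roots $\alpha_u=z_\pm$. Let $Z_\pm$ be the corresponding components of $Z$. Each has free coordinates $\epsilon,X_3,\dots,X_n$, and on it
$$X_2=(2z_\pm-1)\rho_u\epsilon,\qquad h_u=z_\pm^2\rho_u\epsilon. \tag{10}$$
Choose a general point on each. There $d\tau$ and $dr_v$ are independent, since only $\tau$ involves $X_1$. The regular part of $\Sigma$ is a graph, solved for $X_1$, over the complement of a complex hypersurface. It is therefore connected, which supplies the path required in A.2.

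In case (b), $H=1/4$. In case (c), $\partial h_p/\partial r_p=\alpha_p(1-\alpha_p)$, so on $Z$
$$H=\tfrac12\alpha_p(1-\alpha_p)\langle s_p,g_v\rangle.$$
The first factors are nonzero for generic $b_p$. A common root of $r_v$ and $\langle s_p,g_v\rangle$ would be a root of
$$\langle s_p,a_v\rangle\psi_{s_v}-\langle s_v,a_v\rangle\psi_{s_p}.$$
By (9) and the genericity of $a_v$, this polynomial has a nonzero leading coefficient. It does not depend on $w_{vu}$, so (F2) gives $H\ne0$.

Now let $\Phi$ vanish on both components. Subtract a multiple of $c_v$ to remove $X_1$. Each neuron $j$ fed by $u'$ has $h_j=\tau_j^2/(4r_j)$, with poles at two values of $\alpha_{u'}$. These values differ between neurons by (F2), and the poles do not cancel for generic $b_j$. So the coefficients of these $h_j$ vanish.

The other neurons $j\ne u$ lie in one layer and have
$$h_j=\frac{(b_j+a_j\cdot x+\rho_j\epsilon)^2}{4\rho_j\epsilon}.$$
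Their coefficients vanish by (F1). The coefficients of $1,X_3,\dots,X_n$ then vanish too. Only $X_2$ and $h_u$ remain. The two equations from (10) have determinant proportional to
$$(z_--z_+)(2z_+z_--z_+-z_-),$$
which is nonzero for generic $w_{vu}$ by (F2). Thus all coefficients vanish. ∎

### A.4 Proof of Lemma 5.2

With the true values and $t=1$, the trial branch is the new branch. Its Taylor remainder after order $j$ in $t$ is divisible by $\tau^{j+1}$. So the true values solve both congruences.

For uniqueness, take $a_v\cdot x=X_1$. Let one $u\in S_1$ feed every later neuron of $S$ with weight $1$, and set $w_{op}=1$ for $p\in S_1$. For these and nearby parameters, use coordinates $(\epsilon,\alpha_v,X_2,\dots,X_n)$, defined by
$$a_v\cdot x=(2\alpha_v-1)\rho_v\epsilon-b_v.$$
Then $\tau=2\rho_v\epsilon\alpha_v$ and $h_v=\rho_v\epsilon\alpha_v^2$. The hyperplane $\Sigma$ becomes $\alpha_v=0$, and the injection is divisible by $\epsilon$. We work near a general point with $\epsilon=\alpha_v=0$.

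For $p\in S_1$, the trial radius is $\epsilon$ times a nonvanishing function. Thus $\epsilon(h_p,\hat g_p)$ is holomorphic. At $\epsilon=0$ it equals
$$\frac{c_p^2}{4(r_p/\epsilon)}\,(1,-e_p),$$
which does not depend on $\omega$. For each later neuron $j$, the value of $\epsilon r_j$ in the example is $-s_j(u)c_u^2/(4\rho_u)\ne0$.

The map $(c_j,g_j)\mapsto(h_j,\hat g_j)$ is homogeneous of degree one. By induction, $\epsilon$ times the trial center is holomorphic, and its restriction to $\epsilon=0$ does not depend on $\omega$. This remains true for nearby parameters. Consequently every member of $\mathcal V'$ and $\mathcal V''_\eta$ is holomorphic.

Differentiating with respect to $r_p/\epsilon$ shows that $\epsilon^2\lambda_p$ is holomorphic too. Let $E_p$ be its restriction to $\epsilon=\alpha_v=0$. In the example, $\lambda_p=\alpha_p(1-\alpha_p)$, so $E_p=-c_p^2/(4\rho_p^2)$. These functions are independent by (F1), and they remain independent nearby.

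If two solutions of either congruence differ by $\delta$, then for $j=1$ or $j=2$ respectively,
$$\alpha_v^{\,j}\sum_p\delta_p\epsilon^2\lambda_p\equiv\epsilon G\pmod{\alpha_v^{\,j+1}}$$
with $G$ holomorphic. Set $\epsilon=0$, divide by $\alpha_v^j$, and set $\alpha_v=0$. This gives $\sum_p\delta_pE_p=0$, so $\delta=0$. ∎

### A.5 Proof of Lemma 5.3

The true $\kappa$ is a solution, again by Taylor expansion.

**The example.** Take $a_v\cdot x=X_1$. If some $u\in S$ satisfies $v\prec u\prec p$, choose it and set $w_{uv}=1$. Otherwise choose any predecessor $u\in S$ of $p$. Set $a_u\cdot x=X_2$, take $w_{pu}$ generic, and let $p$ feed every later node, including $o$, with weight $1$.

Here $\Sigma$ is a hyperplane. By (F2), $r_p$ has simple zeros on it at two distinct values $\alpha_u=z_\pm$. Choose corresponding points $q_\pm$ with $\epsilon=1$. The segment between them is the path required in A.2. For nearby parameters, move $q_\pm$ so that $\tau=r_p=0$ still holds. The differentials of $\tau$ and $r_p^+$ are independent there.

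**The pole is simple.** The injection vanishes at $q_\pm$, so the nonvanishing conditions below do not depend on $t$ or $\omega$. The neurons other than $p$, up to and including its layer, have nonzero radii. In the trial branch, the functions
$$r_ph_p=\tau_p^2/4,\qquad r_p\hat g_p=\tau_pg_p/2+(r_p^2-c_p^2)e_p/4$$
are therefore holomorphic. For each later neuron $j$, the example has
$$r_pr_j=c_p\langle s_j,g_p\rangle/2-s_j(p)c_p^2/4\ne0$$
at $q_\pm$, provided $b_p$ is generic.

By homogeneity and induction, $r_p$ times the output center is holomorphic jointly in $q,t,\omega$ and the parameters. Hence all members of $\mathcal V_p$ are holomorphic at $q_\pm$. The function $r_p^+C^+$ is holomorphic as well. It is nonzero, since its value in the example is $c_p^2/4$.

**Uniqueness.** Any solution therefore has $R_\kappa$ in the local ideal $(r_p^+,\tau^3)$. Let $\delta$ be its difference from the true solution, and write $g_p^0(v)=\mu_vJ$. Dividing $R_\kappa-r_p^+$ by $\alpha_v$, we find that
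$$\delta_1\langle s_p,g_v\rangle+(1-\alpha_v)r_v(\delta_2+\delta_3J) \tag{11}$$
has zero value and zero differential at $q_\pm$ when restricted to $\{r_p^+=0\}$. These are linear conditions on $\delta$ that depend continuously on the parameters.

In the example, (11) divided by $\epsilon$ is
$$\delta_1\langle s_p,a_v\rangle+(1-\alpha_v)\rho_v(\delta_2+\delta_3J).$$
If no neuron of $S$ lies strictly between $v$ and $p$, then $J=0$ for all parameters, and we omit $\delta_3$. Otherwise $J=w_{pu}\alpha_u$ takes different values at $q_\pm$, which forces $\delta_3=0$. Differentiating in $\alpha_v$ gives $\delta_2=0$, and then $\delta_1=0$. The linear conditions thus have full rank in the example, and hence also nearby. ∎

## Appendix B: Proof of Proposition 5.4

We bound the probability that an instance is admissible and some estimate fails. "With high probability" means that this probability is at most $2^{-N}/10$. Every threshold below has the form $2^{-\mathrm{poly}}$, and we choose $B$ large enough afterwards. The algorithm draws the directions $\nu_j$ once, with entries uniform on the multiples of $2^{-B}$ in $[0,1]$.

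### B.1 Basic Estimates

We use a quantitative form of the Schwartz–Zippel argument.

**Lemma B.1.** *Let real random variables $Y_1,Y_2,\dots$ be revealed in order. Suppose that, given the past, each falls in any interval $I$ of length at least $\theta$ with probability at most $K|I|$. Let $P$ be a nonzero integer polynomial of degree at most $D$, and let $\theta\le\eta\le1$. Then*
$$\Pr\big[|P(Y)|<\eta^D\big]\le2DK\eta.$$
*If $P$ does not involve $Y_j$ and $|I|\ge\theta$, this event and the event $Y_j\in I$ occur together with probability at most $2DK^2\eta|I|$.*

*Proof.* Starting from the last variable, let $P_{i-1}$ be the leading coefficient of $P_i$ in $Y_i$, and let $D_i$ be the corresponding degree. Then $\sum_iD_i\le D$, and $P_0$ is a nonzero integer. If $P_{i-1}(Y)\neq0$ and $Y_i$ is at distance at least $\eta$ from the real parts of the $D_i$ roots, then $|P_i(Y)|\ge\eta^{D_i}|P_{i-1}(Y)|$.

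A small value of $P$ therefore requires some $Y_i$ to fall in one of $D_i$ intervals of length $2\eta$ determined by the past. Sum over these intervals. For the second claim, $D_j=0$, so the two conditional bounds multiply. ∎

With high probability, for a suitable $\gamma=2^{-\mathrm{poly}}$, all neurons $p$ and all nodes $j\succ p$ satisfy
$$|b_p|,\quad|\tau_p(0,\bar\epsilon)|,\quad|a_p(1)|,\quad|w_{jp}|\ \ge\ \gamma. \tag{12}$$
For the first two quantities, condition on everything except the bias of $p$. The other two are nonzero polynomials in $W$. In a fully connected network this holds because every layer meets $A$; for residual networks see Appendix C. Apply Lemma B.1 and a union bound over $A$.

The vectors $a_p/|b_p|$ are also distinct with high probability. Equality for a given pair leaves at most two values for the bias revealed later. By (12), the nonzero weights of $\mathcal N[T]$ determine the layer order on $T$.

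Rule (1), together with the stable cases, is continuous and has bounded derivatives in the $\ell_1$ norm. So on $\|x\|_\infty+\epsilon\le\bar\epsilon$, all centers and generators are bounded by $2^{\mathrm{poly}}$ and are $2^{\mathrm{poly}}$-Lipschitz. In particular, the verifier can be evaluated to accuracy $2^{-t}$ in time polynomial in $B$ and $t$.

By (12), there is $\epsilon_0=2^{-\mathrm{poly}}\le\bar\epsilon$ such that all $\tau_p<0$ when $\|x\|_\infty+\epsilon\le\epsilon_0$. Soundness then gives
$$r_p(0,\epsilon)\ge\gamma\epsilon_0/2\qquad(\epsilon\ge\epsilon_0/2). \tag{13}$$

All coefficients of the networks $\mathcal N[T]$, and the numbers in (6), are rationals whose bit length is polynomial in $B$. Continued fractions recover them exactly from approximations of polynomial precision. In particular, queries with $\|x\|_\infty+\epsilon\le\epsilon_0$ give $a_o$ and $b_o$, and hence $\mathcal N[\emptyset]$.

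### B.2 Conditioning at Every Breakpoint

Let $Y_p(\epsilon)$ be the ratio $(c_p+r_p)/(2r_p)$ in the *original* network at $(0,\epsilon)$, whether or not $p$ is unstable. The corresponding ratio in normal form is $Y_p$ or $1-Y_p$. Thus $\tau_v=0$ implies $Y_v\in\{0,1\}$.

**Lemma B.2.** *Fix at most $2^{\mathrm{poly}}$ pairs $(v,P)$. Suppose each $P(\nu,W,\epsilon,Y,b_o)$ is a nonzero integer polynomial of degree $\mathrm{poly}$, has coefficients at most $2^{\mathrm{poly}}$, and does not involve $Y_v$. With high probability, $|P|\ge2^{-\mathrm{poly}}$ for every pair and every $\epsilon\le\bar\epsilon$ with $\tau_v(0,\epsilon)=0$.*

*Proof.* By (13), $Y_v$ and $P$ are $\Lambda$-Lipschitz functions of $\epsilon\in[\epsilon_0/2,\bar\epsilon]$, with $1\le\Lambda=2^{\mathrm{poly}}$. Take a mesh of spacing $h\le\epsilon_0/2$ in $(0,\bar\epsilon]$. If $|P|<h$ at a zero of $\tau_v$, then at a nearest mesh point,
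$$\mathrm{dist}(Y_v,\{0,1\})\le\Lambda h,\qquad |P|<2\Lambda h. \tag{14}$$

Draw $\epsilon$ uniformly from the mesh. Reveal $\nu$, $W$ and $\epsilon$, then the biases in layer order, and finally $b_o$. Given the past, $r_p$ is fixed and $Y_p$ is affine in the bias of $p$ with slope $1/(2r_p)$. Whenever $r_p<\gamma\epsilon_0/2$, replace $Y_p$ by an independent uniform variable on $[0,1]$. By (13), this does not affect the case under consideration.

For large enough $B$, Lemma B.1 applies with $\theta=h$ and with $K=2^{\mathrm{poly}}$ independent of $h$. If $D$ bounds the degree of $P$, the probability that some mesh point satisfies (14) is at most
$$O\!\left(\frac{\bar\epsilon}{h}\cdot DK^2\Lambda h\cdot(2\Lambda h)^{1/D}\right).$$
A suitable $h=2^{-\mathrm{poly}}$ makes this small enough to sum over all pairs. ∎

**Polynomial degree.** Although (4) can have exponential degree in the biases, it has polynomial degree when the slopes are used as variables. Call a function *tame* if it is a quotient of integer polynomials of degree $\mathrm{poly}$ with coefficients at most $2^{\mathrm{poly}}$. We require its denominator to be a product of powers of $2$, $\epsilon$, radii, neuron biases $b_p$ and the numerator of $\partial_\epsilon\tau$.

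The quantities $c_p,g_p,r_p,h_p$ are polynomials of this size in $W,b,q$ and the slopes. The slopes satisfy
$$(2\alpha_p-1)r_p=c_p.$$
The Jacobian of this system with respect to the slopes is triangular, with diagonal entries $2r_p$. By Cramer's rule, the derivative of a slope with respect to a query coordinate or an auxiliary variable is tame. The same holds for the new, perturbed and trial branches, each with its own slopes.

Each further differentiation adds only a polynomial to the degree and to the logarithm of the coefficients. The entries of $M$ arise from polynomially many differentiations, using $\partial_\nu-(\partial_\nu\tau/\partial_\epsilon\tau)\partial_\epsilon$ along $\Sigma$. Rescaling the neurons introduces only monomials in the $b_p$.

To evaluate these entries, set $x=0$ and $\alpha_v=0$, identify the slopes of all branches, and substitute
$$b_p=(2\alpha_p-1)r_p-\sum_uw_{pu}h_u.$$
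The entries and minors of $M$ are therefore tame functions of $\nu$ and $(W,\epsilon,(\alpha_p)_{p\in S},b_o)$. The latter variables are birational coordinates on the slice $x=0$ of $\mathcal E$.

**Application.** There are $2^{O(N^2)}$ patterns. For each, apply Lemma B.2 to the numerators of the following functions:

- one largest generically nonzero minor of each column submatrix used in Sections 5.3 and 5.4;
- the radii on $S\cup\{v\}$, and $\partial_\epsilon\tau$;
- the generator coordinates on $S\cup\{v\}$ and the coefficients $g_p^+(v)/\mu_v$, except those that the layer order forces to vanish;
- the pairings $\langle s_p,a_v\rangle$, and $Y_p(1-Y_p)$ for every neuron $p\ne v$;
- $\partial_\epsilon^{j}\Delta$, where $j$ is the order of $\Delta$ along $\mathcal E$.

These functions are nonzero, by definition or by Lemma A.1. Also $j\in\{1,2\}$: the function $\Delta$ vanishes on $\Sigma$, and it equals $\tau^2/(4r_v)$ when $w_{ov}=1$ is the only nonzero weight $w_{pu}$.

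Now suppose $\tau_v(q^*)=0$ at a real point $q^*=(0,\epsilon^*)$. Let $S$ be the unstable set there, and take the actual signs, using $+1$ for coordinates that vanish identically. Admissibility makes this a pattern. With high probability, at every such point all the functions above have absolute value at least $2^{-\mathrm{poly}}$. There are three consequences.

**(R1)** Each matrix used by the attack has its generic rank. Its nonzero singular values lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, because their product is at least the absolute value of the chosen minor and the entries are at most $2^{\mathrm{poly}}$. Thus the conclusions of Lemmas 5.1–5.3 hold for the finite linear systems at $q^*$.

**(R2)** Within a real distance $\varrho=2^{-\mathrm{poly}}$ of $q^*$, no other neuron changes status, no relevant sign changes, and $\tau$ is strictly monotone in $\epsilon$. There $\mathcal C=C$ when $\tau\le0$, and $\mathcal C=C^+$ when $\tau\ge0$. By (12) we may choose $\varrho$ so that all these queried balls contain $0$ and lie inside $\mathbb B$.

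**(R3)** The function $\phi$ and the functions in (7) are holomorphic and bounded by $2^{\mathrm{poly}}$ on polydiscs of radius $2^{-\mathrm{poly}}$. This follows by induction through the layers, since all denominators stay away from zero, and from the implicit function theorem. After shrinking $\varrho$, we also have $|\Delta|\ge2^{-\mathrm{poly}}|\epsilon-\phi(x)|^2$.

Choose the spacing of $\Gamma$ so that $\ell\le\min(\epsilon_0,\varrho/10)$. A union bound over $\Gamma$, using the bias of each neuron, gives $|\tau_p(0,\epsilon)|\ge2^{-\mathrm{poly}}$ on $\Gamma$ with high probability. This completes item 1.

### B.3 The Procedure $\mathsf{Check}$

**Lemma B.3.** *With high probability, for every $\epsilon\in\Gamma$ and every set $T$ of neurons, the output center of $\mathcal N[T]$ equals $\mathcal C(0,\epsilon)$ if $S(\epsilon)\subseteq T$, and otherwise differs from it by at least $2^{-\mathrm{poly}}$.*

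*Proof.* The first case is immediate. In the second, the two centers are values of branches (4) with distinct unstable sets $S,S'$. We undo the rescaling of the neurons. All their radii then lie in $(0,R]$ for some $1\le R=2^{\mathrm{poly}}$.

Fix $A,S,S'$, both sign arrays and $\epsilon$. Mark quantities of the second branch with a prime. Starting from $p_0=o$, choose $p_{i+1}\in S\cup S'$ in the last layer before $p_i$ that meets $S\cup S'$. If that layer meets $S\triangle S'$, choose a neuron in the symmetric difference and stop. This takes at most $L$ steps.

Let $E_0=C-C'$. For an intermediate $p_i$, let $E_i$ be either of $r_{p_i}\pm r'_{p_i}$. Put $u=p_{i+1}$. Condition on $W$ and on all other biases up to and including the layer of $u$. Then $E_i$ is a quadratic polynomial in $b_u$. Indeed, $h_u$ and $-\mu_u$ have leading coefficient $1/(4r_u)$, while $\alpha_ug_u$ is linear in $b_u$.

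If $u\in S\cap S'$, the leading coefficient of $E_i$ has the form
$$\pm\frac{w_{p_iu}(r_u\pm r'_u)}{4r_ur'_u}.$$
This specifies the sign to use in $E_{i+1}$. At the final step, the leading coefficient is $\pm w_{p_iu}/(4r_u)$ or $\pm w_{p_iu}/(4r'_u)$.

Except with probability $O(L2^N\eta)$, each $b_u$ is at distance at least $\eta$ from both roots of its polynomial. Working back along the chain and using (12) gives
$$|C-C'|\ge\left(\frac{\gamma\eta^2}{4R^2}\right)^{L}.$$
A suitable $\eta=2^{-\mathrm{poly}}$ permits a union bound over all the fixed choices. ∎

The procedure $\mathsf{Check}$ compares the two centers with accuracy finer than this gap. This proves item 2.

### B.4 The Procedure $\mathsf{Learn}$

Suppose $S(\epsilon_2)\not\subseteq S(\epsilon_1)$. Then some $\tau_v$ vanishes between these radii. By (R2), $S(\epsilon_1)=S$ and $S(\epsilon_2)=S\cup\{v\}$, and $\tau$ is increasing in $\epsilon$. The signs on $S$ can be computed at $\epsilon_1$, so the old center $C$ is known.

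**Locating the surface.** The difference $\mathcal C-C$ is zero below $\Sigma$. By (R3), it has absolute value at least $2^{-\mathrm{poly}}(\epsilon-\phi(x))^2$ above $\Sigma$. Bisection with a threshold therefore computes $\phi(x)$ to accuracy $2^{-t}$ in time polynomial in $B$ and $t$, for real $x$ near $0$.

**Computing the matrices.** Each spanning function in Section 5 is a Taylor coefficient of constant order of an explicit recursion, or a product of a constant number of such coefficients. Truncated power series arithmetic evaluates it in polynomial time. Certificates supply $C^+$ above $\Sigma$. So we can evaluate every function in (7) when its second argument is positive.

Interpolate on the nodes $(i\delta,i'\delta)$ with $1\le i\le D+1$ and $1\le i'\le3$. By (R3) and Cauchy's estimates, the error in the required Taylor coefficients is at most
$$2^{\mathrm{poly}}\delta+(2/\delta)^{\mathrm{poly}}\cdot(\text{error in the values}).$$
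Hence $M$ can be computed to accuracy $2^{-t}$ at cost polynomial in $B$ and $t$.

**Solving the systems.** By (R1), discarding singular values below a threshold determines every required rank. For matrices of equal rank, the pseudoinverses satisfy
$$\|M^\dagger-\tilde M^\dagger\|_2\le2\|M^\dagger\|_2\|\tilde M^\dagger\|_2\|M-\tilde M\|_2$$
[Wedin, 1973]. The least-norm solution of each system is therefore obtained with a loss of only $\mathrm{poly}$ bits.

Lemmas 5.1–5.3 show that the coordinates we need are the same in every solution. We recover them exactly by continued fractions before forming the next system. The signs $s_v$ and $\sigma_p$ are computed from the recovered weights, using the gaps established in B.2. After $O(N)$ systems we have $\mathcal N[S\cup\{v\}]$. This proves item 3. ∎

## Appendix C: Residual Networks

It remains to prove Lemma A.1 for residual networks. We do so for arbitrary $A$ and $T$.

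Use $k$ stream coordinates in the roles of the wires in A.1, and choose $W_0$ to load the required input forms. Let $\chi_l$ be the vector of normal-form ReLU outputs in block $l$. Up to constants, a sparse assignment is realized by a system
$$\tilde\xi_0=W_0x,\qquad\tilde\xi_l=\tilde\xi_{l-1}+\tilde V_l\chi_l,$$
whose original pre-activations in block $l$ are $\tilde U_l\tilde\xi_{l-1}$. A block reads only the input coordinates and those of earlier sources. It writes only to the coordinates of its own sources and to the output sum. Hence $\tilde U_l\tilde V_l=0$.

Let $D_l$ be the diagonal indicator matrix of $A$ in block $l$. The actual stream satisfies, up to constants,
$$\xi_l=(I+V_lD_lU_l)\xi_{l-1}+V_l\chi_l.$$
Define
$$P_0=I,\qquad P_l=P_{l-1}(I+\tilde V_lD_l\tilde U_l),\qquad U_l=\tilde U_lP_{l-1}^{-1},\qquad V_l=P_{l-1}\tilde V_l.$$
Each $P_l$ is invertible because $(\tilde V_lD_l\tilde U_l)^2=0$. Moreover,
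$$(I+V_lD_lU_l)P_{l-1}=P_l,\qquad V_l=P_l\tilde V_l.$$
By induction, $\xi_l=P_l\tilde\xi_l$ up to constants, and the pre-activations agree. Compose the output row with $P_L^{-1}$ and choose the biases block by block. This proves the lemma.

Taking $T$ to contain all neurons shows that $a_p(1)$ and $w_{jp}$, for $p\prec j$, are nonzero polynomials in $W$, as required in (12). No other step of the proof distinguishes the two architectures. ∎
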